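\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\def\eop{{\hfill $\blacksquare$}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}

\title{Stability of the FIFO dynamical system of traffic assignment in networks with queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user equilibrium is a credible prediction of traffic only if drivers' route adjustments lead to it. For static, symmetric networks, \citet{jin} showed that the user equilibria of his First-In-First-Out (FIFO) dynamical system are locally asymptotically stable and that its other equilibria are unstable. In this paper, we extend this theorem to time-dependent, inelastic demand and point queues, when all links of a route are loaded simultaneously. This loading includes static networks, and it is exact for point-queue networks with at most one bottleneck per route and synchronized access times. We prove that the stable equilibria are exactly the user equilibria and that, from every positive initial state, travel times converge and cumulative flows approach the set of user equilibria. Under additional conditions, flow-rates converge to the user equilibrium nearest to the initial state in relative entropy. With one bottleneck per route, synchronization is also necessary for convergence to hold for all capacities, demands, downstream running times, and route closures. With two bottlenecks on a route, we give a network whose unique user equilibrium is unstable. We also confirm Jin's conjecture that dynamic partial user equilibria are unstable, for every bounded, continuous loading.
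\end{abstract}

\section{Introduction}
The traffic assignment problem (TAP) asks how the demand of each {\em origin-destination} (O-D) pair is split among its routes. The usual answer is a {\em user equilibrium} (UE), in which only shortest routes carry flow \citep{wardrop}. To explain how such a state arises, \citet{jin} let each route lose flow at a rate equal to its O-D FIFO violation. The resulting system also has equilibria in which a shorter route is left unused, called {\em partial user equilibria} (PUE). His main theorem concerns static TAP with a convex objective function of \citet{bmw}, the BMW function. It states that PUE are unstable, that the BMW function is a Lyapunov function, and that the set of UE is locally asymptotically stable. For dynamic TAP he conjectured that PUE are unstable, expected that a UE can be unstable, and observed convergence numerically on two parallel routes.

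The static theory has since been completed in most respects. The FIFO system is a replicator equation \citep{taylor}, and relative entropy is a Lyapunov function for it when costs are monotone \citep{hs98,hs09}. For convex static problems, solutions with positive initial flows converge to a UE \citep{abb,fv,mm}. \citet{li} showed, for a related model in discrete time, that the limit is the entropy projection of the initial state. Less is known when queues carry congestion from one time of day to the next. The delay at a bottleneck of constant capacity is a monotone function of its inflow \citep{sg}. With a single bottleneck per route, \citet{mounce06,mounce07} used monotonicity to prove convergence of the pairwise swapping system of \citet{smith}. For the replicator equation monotonicity alone is not enough, as the cycles of zero-sum games show \citep{hs98}. \citet{swi} proved stochastic stability for a game of discrete vehicles on unidirectional networks. On the negative side, dynamic UE need not be unique \citep{iryo11}, two-group models with asymmetric interactions may have no stable equilibrium \citep{iw}, and departure time choice is unstable under the replicator equation and other dynamics \citep{iryo19,bbr}. We know of no convergence theorem for the FIFO system in a network with within-day queues.

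In this paper, we prove such a theorem and examine how far it can hold. Demand is time-dependent and inelastic, and drivers choose routes only. We first add point queues \citep{vickrey} to symmetric link performance functions, with all links of a route loaded simultaneously. For this model, which contains the static one, the stable equilibria are exactly the UE, and the set of UE attracts the cumulative flows from every positive initial state (Theorem \ref{main}). Flow-rates converge to the entropy projection of the initial state if the BMW function is strictly convex. With constant running times and piecewise regular data, they do so whenever all bottlenecks on shortest routes have queues (Theorem \ref{strong}). We then turn to exact point-queue loading. With at most one bottleneck per route, convergence holds for all data and all route closures if and only if the access times to the bottlenecks are synchronized (Theorem \ref{iff}). With two bottlenecks on a route, a unique UE can be unstable even though all access times are zero (Theorem \ref{repel}).

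The rest of the paper has four sections. In Section 2, we formulate the model and study the stability of its equilibria. In Section 3, we prove convergence of flow-rates. In Section 4, we treat exact point-queue loading. Section 5 discusses the results and what they leave open.

\section{A dynamical system model of traffic assignment with queues}
Our notation is collected in Table \ref{notation}. The network is finite, and the demands are bounded Borel functions of the time of day $t\in[0,T]$. A {\em state} is a Borel function $g$ of $t$ with
\begin{equation}
g_k=q_i\xi_k,\qquad \xi_k\geq0,\qquad \sum_{k\in\K_i}\xi_k=1,\qquad \forall\: i,\ k\in\K_i .
\end{equation}
Where $q_i(t)=0$, the shares of pair $i$ play no role, and we take them to be uniform in every state. States that agree almost everywhere (a.e.) are identified. A state is a UE if, for a.e. $t$, only shortest routes have $g_k(t)>0$. We write $\ip{\cdot,\cdot}$ for the Euclidean product over routes or links at a fixed $t$, and $\|\cdot\|_p$ for the $L^p$ norm in $t$. The letter $C$ denotes constants independent of $t$ and $\tau$.

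\begin{table}[t]
\centering
\begin{tabular}{ll}\hline
$t$, $\tau$ & time of day, and decision (day-to-day) variable\\
$\K_i$, $q_i$ & set of routes and demand rate of O-D pair $i$\\
$g_k$, $\xi_k$ & flow-rate and share of route $k$\\
$f_k$ & cumulative flow, $f_k(t)=\int_0^tg_k$\\
$c_k$, $v_i$ & route travel time, and average $v_i=\sum_{k\in\K_i}\xi_kc_k$\\
$r_k$ & excess travel time at a UE, $r_k=c_k^*-\min_{j\in\K_i}c_j^*$\\
$\delta_{a,k}$ & 1 if link $a$ is on route $k$, and 0 otherwise\\
$x_a$, $\ell_a$ & flow-rate and running time of link $a$\\
$\B$ & set of links that are bottlenecks\\
$\mu_a$, $w_a$, $\lambda_a$ & capacity, waiting time, and unused capacity of $a\in\B$\\
$\E$ & set of UE\\\hline
\end{tabular}
\caption{Network notation}\label{notation}
\end{table}

\subsection{The dynamical system and the network loading}
A {\em loading} is a map from states $g$ to travel times $c$. Given a loading, the FIFO system of \citet{jin} is
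\begin{equation}\label{fifo}
-\partial_\tau g_k=J_k=q_ig_k(c_k-v_i),\qquad \forall\: i,\ k\in\K_i .
\end{equation}
Its {\em equilibria} are the states with $J=0$, and a PUE is an equilibrium that is not a UE. Starting from $g^0$, the solution satisfies
\begin{equation}\label{logit}
\xi_k=\frac{\xi_k^0e^{-q_iY_k}}{\sum_{j\in\K_i}\xi_j^0e^{-q_iY_j}},\qquad Y_k(t,\tau)=\int_0^\tau c_k(t,\tau')\,d\tau'.
\end{equation}
We call $g^0$ {\em positive} if every $\log\xi_k^0$ is integrable. We call it {\em regular} if its shares are bounded away from zero and piecewise Lipschitz, with finitely many pieces.

\begin{definition}[Simultaneous loading]
Let $z$ be a convex $C^2$ function of the nonnegative link flow-rates, the BMW function, and let $\ell=\nabla z$. Simultaneous loading is given by
\begin{equation}\label{load}
\begin{gathered}
x_a(t)=\sum_k\delta_{a,k}g_k(t),\qquad c_k(t)=\sum_a\delta_{a,k}\big(\ell_a(x(t))+w_a(t)\big),\\
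w_a(t)=\frac1{\mu_a}\max_{0\leq s\leq t}\int_s^t(x_a-\mu_a)\quad (a\in\B),\qquad w_a=0\quad(a\notin\B),
\end{gathered}
\end{equation}
where the capacities $\mu_a$ are positive constants.
\end{definition}

{\bf Remarks}. This loading has the following properties.
\begin{enumerate}
\item If $\B$ is empty and the demands and the initial state do not depend on $t$, we recover the static, symmetric TAP with fixed demand. For the point-queue networks of Theorem \ref{iff}(ii) the loading is exact. In general it is an approximation, since a queue does not delay or meter the flow into later links.
\item For $a\in\B$, the waiting time is the unique Lipschitz function with $w_a(0)=0$ and, a.e.,
\begin{equation}\label{queue}
\mu_a\partial_tw_a=x_a-\mu_a+\lambda_a,\qquad w_a\geq0,\quad\lambda_a\geq0,\quad w_a\lambda_a=0 .
\end{equation}
\item The map $g\mapsto c$ is bounded, continuous in $L^1$, and Lipschitz in the supremum norm. By \eqref{logit}, $Y$ therefore solves a globally Lipschitz differential equation in the space of bounded Borel functions, and \eqref{fifo} has a unique solution for all $\tau\geq0$. The functions $g$, $c$, and $w$ are uniformly Lipschitz in $\tau$, and $w$ is uniformly Lipschitz in $t$.
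\item We have $\ell(x)-\ell(x')=M(x-x')$, where $M$ is an average of Hessians of $z$ and so is symmetric and positive semidefinite. On the bounded set of feasible link flow-rates this gives
\begin{equation}\label{coco}
|\ell(x)-\ell(x')|^2\leq C\ip{x-x',\ell(x)-\ell(x')}.
\end{equation}
\end{enumerate}

We measure perturbations by the relative entropy
\[
h(\xi^*,\xi)=\sum_k\xi_k^*\log\frac{\xi_k^*}{\xi_k},\qquad H(g^*,g)=\int_0^Th(\xi^*,\xi)\,dt .
\]
Pinsker's inequality gives $\|g-g^*\|_1^2\leq CH(g^*,g)$.

\begin{definition}[Stability]
An equilibrium $g^*$ is {\em stable} if for every $\epsilon>0$ there is $\delta>0$ such that $H(g^*,g^0)<\delta$ implies $\|g(\tau)-g^*\|_1<\epsilon$ for all $\tau\geq0$.
\end{definition}
For states that do not depend on $t$, this is ordinary Lyapunov stability.

\subsection{Stability properties of UE and PUE}
We begin with the conjecture of \citet[Section 4.1]{jin}. The proof adapts a standard argument for the replicator equation \citep{hs98} and does not use \eqref{load}.

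\begin{theorem}\label{pue}
Consider any loading that is bounded and continuous from $L^1$ to $L^1$, and for which \eqref{fifo} has solutions for all $\tau\geq 0$. For every PUE $g^*$ there is $\rho>0$ such that no solution with a positive initial state satisfies $\|g(\tau)-g^*\|_1<\rho$ for all large $\tau$. In particular, every PUE is unstable.
\end{theorem}
{\em Proof.} There are a route $k\in\K_i$ and a set $\Omega$ of positive measure on which $q_i>0$ and $c_k^*<v_i^*$. The function
\[
\Phi(g)=\int_\Omega q_i(v_i-c_k)\,dt=\int_\Omega\Big(\sum_{j\in\K_i}g_jc_j-q_ic_k\Big)dt
\]
is bounded and continuous in $L^1$, and $\Phi(g^*)>0$. Choose $\rho$ so that $\Phi\geq\Phi(g^*)/2$ within distance $\rho$ of $g^*$. By \eqref{fifo},
\[
0\geq\int_\Omega\log\xi_k(t,S)\,dt=\int_\Omega\log\xi_k^0\,dt+\int_0^S\Phi(g(\tau))\,d\tau .
\]
If the solution eventually stayed within distance $\rho$, the right-hand side would tend to $+\infty$. Finally, the states $\xi_k^0=(1-\epsilon)\xi_k^*+\epsilon/|\K_i|$ are positive and have $H(g^*,g^0)=O(\epsilon)$. \eop

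\medskip
In the rest of this section and in Section 3, the loading is simultaneous. Write $|w|_\mu^2=\sum_{a\in\B}\mu_aw_a^2$. For any two states $g$ and $g^*$, \eqref{load} and \eqref{queue} give, a.e.,
\begin{equation}\label{mono}
\ip{g-g^*,c-c^*}=\tfrac12\partial_t|w-w^*|_\mu^2+\ip{w,\lambda^*}+\ip{w^*,\lambda}+\ip{x-x^*,\ell-\ell^*}.
\end{equation}
The last three terms are nonnegative. After integration over $[0,T]$, this is the monotonicity property of \citet{sg}. We use it before integration, which yields a Lyapunov function for each time of day.

\begin{theorem}\label{lyap}
Let $g^*$ be a UE with $H(g^*,g^0)<\infty$, and put
\[
H_t(\tau)=\int_0^th(\xi^*(s),\xi(s,\tau))\,ds,\qquad
D=\ip{g,r}+\ip{w,\lambda^*}+\ip{w^*,\lambda}+\ip{x-x^*,\ell-\ell^*}.
\]
The four terms of $D$ are nonnegative, and for all $t\in[0,T]$ and $S\geq0$,
\begin{equation}\label{balance}
H_t(S)+\frac12\int_0^S|w(t,\tau)-w^*(t)|_\mu^2\,d\tau+\int_0^S\!\!\int_0^tD\,ds\,d\tau=H_t(0).
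\end{equation}
In particular, each $H_t$ is nonincreasing in $\tau$.
\end{theorem}
{\em Proof.} By \eqref{fifo}, $\partial_\tau\log\xi_k=-q_i(c_k-v_i)$, so that
\begin{equation}\label{dh}
\partial_\tau h(\xi^*,\xi)=\sum_i\sum_{k\in\K_i}g_k^*(c_k-v_i)=-\ip{g-g^*,c}.
\end{equation}
Since $g^*$ is a UE and both states have the same O-D totals, $\ip{g-g^*,c^*}=\ip{g,r}$. Together with \eqref{mono}, this gives $\partial_\tau h+\frac12\partial_t|w-w^*|_\mu^2=-D$. Integrate over $[0,t]\times[0,S]$ and use $w=w^*=0$ at time zero. \eop

\medskip
Next, we describe the set of UE. For a given UE, let $G(t,x)=z(x)-z(x^*(t))-\ip{\ell^*(t),x-x^*(t)}$. This function is convex in $x$, and $0\leq G\leq\ip{x-x^*,\ell(x)-\ell^*}$.

\begin{lemma}\label{ueset}
A UE exists, and all UE have the same $w^*$, $\ell^*$, and $c^*$. Let $\PP(t)$ be the compact convex set of nonnegative route flow-rates that meet the demands at time $t$ and satisfy
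\[
\ip{g,r(t)}=0,\qquad G(t,x)=0,\qquad x_a\leq\mu_a(1+\partial_tw_a^*(t))\quad(a\in\B),
\]
with equality in the last condition when $w_a^*(t)>0$. A state $g$ is a UE if and only if $g(t)\in\PP(t)$ for a.e. $t$.
\end{lemma}
{\em Proof.} A state $g^*$ is a UE if and only if $\int_0^T\ip{c^*,g-g^*}dt\geq0$ for every state $g$. The states form a nonempty, closed, bounded, convex subset of $L^2$, on which the loading is continuous and, by \eqref{mono}, monotone. Such a variational inequality has a solution \citep{hartman}.

For two UE, the left-hand side of \eqref{mono} is nonpositive a.e. Hence $|w-w^*|_\mu^2$ is nonincreasing in $t$, and $w=w^*$. Then $\ip{x-x^*,\ell-\ell^*}=0$, and \eqref{coco} gives $\ell=\ell^*$. It follows that every UE takes its values in $\PP(t)$.

Conversely, suppose that $g(t)\in\PP(t)$ a.e. Then $w^*$ solves \eqref{queue} for the inflow $x$, so $w=w^*$. Since $G=0$, the function $z$ is affine on the segment from $x^*$ to $x$. Thus $\ip{x-x^*,\ell-\ell^*}=0$, and $\ell=\ell^*$ by \eqref{coco}. Therefore $c=c^*$, and $\ip{g,r}=0$ says that $g$ is a UE. \eop

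\medskip
We can now prove the main theorem.

\begin{theorem}\label{main}
Under simultaneous loading, an equilibrium of \eqref{fifo} is stable if and only if it is a UE. Moreover, the following hold for every positive initial state as $\tau\to\infty$.
\begin{enumerate}
\item[(i)] The waiting times converge to $w^*$ uniformly in $t$, and $\|c-c^*\|_2$ and $\|J\|_2$ tend to zero. For every UE $g^*$, with $C$ independent of $g^0$,
\begin{equation}\label{rate}
\int_0^\infty\big(\|c-c^*\|_2^2+\|J\|_2^2\big)\,d\tau\leq CH(g^*,g^0).
\end{equation}
\item[(ii)] Every weak limit point of $g(\tau)$ in $L^2$ is a UE, and $\inf_{g^*\in\E}\|f(\tau)-f^*\|_\infty\to0$.
\end{enumerate}
\end{theorem}
{\em Proof.} The first statement follows from Theorems \ref{pue} and \ref{lyap} and Pinsker's inequality.

For a positive $g^0$, $H(g^*,g^0)$ is finite for every UE. By \eqref{balance} and \eqref{coco}, the integrals over $\tau\geq0$ of
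\[
|w(t,\tau)-w^*(t)|_\mu^2\quad\mbox{(for each $t$)},\qquad \|\ell-\ell^*\|_2^2,\qquad \int_0^T\ip{g,r}\,dt
\]
are at most $CH(g^*,g^0)$. Put $\pi_i=\min_{j\in\K_i}c_j^*$. Then
\[
|J_k|\leq2q_i\sum_{j\in\K_i}g_j|c_j-\pi_i|\leq C\big(\ip{g,r}+|c-c^*|\big),
\]
and $\ip{g,r}$ is bounded. This proves \eqref{rate}. All these integrands are nonnegative and Lipschitz in $\tau$, so they tend to zero. The convergence of $w$ is uniform because $w$ is uniformly Lipschitz in $t$.

Let $g(\tau_n)\to\bar g$ weakly, with $\tau_n\to\infty$. The cumulative flows are uniformly Lipschitz, so they converge uniformly. By \eqref{load}, the waiting times of $\bar g$ are then $w^*$, and \eqref{queue} gives the last condition of Lemma \ref{ueset}. Next, $\int\ip{\bar g,r}dt=0$ by weak convergence. Finally, $\int G(t,x)\,dt$ is convex and continuous in $g$, hence weakly lower semicontinuous, and it is at most $C\|\ell-\ell^*\|_2$. So it vanishes at $\bar g$, and $\bar g$ is a UE. Since the set of states is weakly compact, (ii) follows. \eop

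\section{Convergence of flow-rates}
A queue responds to the integral of its inflow. Theorem \ref{main} therefore leaves open whether the flow-rates keep oscillating on ever shorter intervals of the day, and whether a single UE is selected. In this section, we settle both questions in two cases.

\subsection{The entropy projection}
Fix a positive $g^0$. Let $g^\infty(t)$ be the minimizer of $h(\xi,\xi^0(t))$ over $\PP(t)$. It is unique by strict convexity, and measurable in $t$ by the measurable maximum theorem. By Lemma \ref{ueset}, $g^\infty$ is the UE that minimizes $H(\cdot,g^0)$. Taking logarithms in \eqref{logit} shows that, for any flow-rates $\hat g$ that meet the demands at time $t$,
\begin{equation}\label{gibbs}
h(\hat\xi,\xi)=h(\hat\xi,\xi^0)-h(\xi,\xi^0)+\ip{\hat g-g,Y}.
\end{equation}

A route is called {\em active} at time $t$ if its O-D pair has positive demand and $r_k(t)=0$. The time $t$ is {\em saturated} if $w_a^*(t)>0$ for every bottleneck $a$ on an active route. Let $\mathcal S$ be the set of saturated times.

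\begin{theorem}\label{strong}
Under simultaneous loading, the following hold.
\begin{enumerate}
\item[(a)] If $z$ is strictly convex and $g^0$ is positive, then $\|g(\tau)-g^\infty\|_1\to0$.
\item[(b)] If the running times are constant, the demands are piecewise constant, and $g^0$ is regular, then $\int_{\mathcal S}|g(\tau)-g^\infty|\,dt\to0$.
\end{enumerate}
\end{theorem}
Part (a) is a time-dependent counterpart of the static result of \citet{li}. In part (b) there is no dissipation of the flow-rates themselves, and a different argument is needed.

\medskip\noindent
{\em Proof of (a).} Here $\PP(t)$ consists of the feasible route flow-rates whose link flow-rates equal $x^*(t)$. By \eqref{balance}, for a.e. $t$ the function $\ip{x-x^*,\ell-\ell^*}$ is integrable in $\tau$. It is also Lipschitz in $\tau$, so it tends to zero, and $x(t,\tau)\to x^*(t)$ by strict convexity. Fix such a $t$.

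The distance from a point to a nonempty polyhedron is bounded by a multiple of the violation of its constraints, with a factor that does not depend on the right-hand sides \citep{hoffman}. So there are feasible $\hat g(\tau)\to g^\infty(t)$ with link flow-rates $x(t,\tau)$. Each $Y_k$ is a sum over the links of route $k$, whence $\ip{\hat g-g,Y}=0$. By \eqref{gibbs}, $h(\xi,\xi^0)\leq h(\hat\xi,\xi^0)$, and the right-hand side tends to $h(\xi^\infty,\xi^0)$. Every limit point of $g(t,\tau)$ lies in $\PP(t)$ and must therefore be $g^\infty(t)$. Dominated convergence completes the proof. \eop

\subsection{Saturated periods with constant running times}
Under the assumptions of (b), call an open interval a {\em phase} if on it the demands are constant, $\xi^0$ is Lipschitz, and each of the functions $w_a^*$ and $r_k$ is affine and either positive or identically zero. On a phase, the set $\PP(t)$ is a fixed polytope $\PP$.

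\begin{lemma}\label{phases}
All but countably many times lie in a phase.
\end{lemma}
{\em Proof.} Let $b_k$ be the running time of route $k$. On an interval of constant demand, define
\[
\Psi(w)=\sum_{a\in\B}\mu_aw_a-\sum_iq_i\min_{k\in\K_i}\Big(b_k+\sum_{a\in\B}\delta_{a,k}w_a\Big)
\]
for $w\geq0$, and $\Psi=+\infty$ otherwise. This function is convex and polyhedral, and $\mu-x^*-\lambda^*$ is a subgradient at $w^*$. By \eqref{queue}, $w^*$ is thus a gradient flow of $\Psi$ for the norm $|\cdot|_\mu$. A Lipschitz gradient flow of a proper, closed, convex function has a right derivative everywhere; this derivative is right-continuous and equals minus the subgradient of least norm \citep[Th\'eor\`eme 3.1]{brezis}.

Since $\Psi$ has only finitely many different subdifferentials, the right derivative takes finitely many values. So $w^*$ is affine on some interval to the right of each $t<T$, and after shrinking, this interval is a phase. The intervals attached in this way to points that lie in no phase are pairwise disjoint. Hence there are only countably many such points. \eop

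\medskip
The proof of (b) treats the accumulated waiting times as the solution of a nonlinear wave equation in the characteristic coordinates $(t,\tau)$. Equation \eqref{balance} plays the role of the energy identity. We add the momentum and virial multipliers, which are classical for wave equations \citep{strauss}.

\medskip\noindent
{\em Proof of (b).} A phase is either contained in $\mathcal S$ or disjoint from it. By Lemma \ref{phases} and Pinsker's inequality, it suffices to prove that
\begin{equation}\label{goal}
\int\chi(t)\,h(\xi^\infty(t),\xi(t,\tau))\,dt\to0
\end{equation}
for every phase $I\subset\mathcal S$ and every smooth $\chi\geq0$ with compact support in $I$. Let $\B_0$ be the set of bottlenecks on the routes that are active in $I$, and put
\[
Z_a=\int_0^\tau(w_a-w_a^*)\,d\tau'\quad(a\in\B),\qquad \eta=\sum_{k\ \mathrm{not\ active}}g_k+\sum_{a\in\B_0}\lambda_a .
\]
Then $Y_k=\tau c_k^*+\sum_{a\in\B}\delta_{a,k}Z_a$ and $|Z_a|+|\partial_tZ_a|\leq C\tau$. On the support of $\chi$, the waiting times $w_a^*$ with $a\in\B_0$ are bounded away from zero, and so are the $r_k$ of inactive routes with positive demand. Hence $\eta\leq CD$ there, and \eqref{balance} gives
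\begin{equation}\label{integrable}
\int_0^\infty\Big(\|w-w^*\|_2^2+\int\chi\eta\,dt\Big)d\tau<\infty .
\end{equation}

Let $\hat g\in\PP$, with link flow-rates $\hat x$. For $a\in\B_0$, we have $\hat x_a=\mu_a(1+\partial_tw_a^*)$, so that $x_a-\hat x_a=\mu_a\partial_t\partial_\tau Z_a-\lambda_a$. For $a\in\B\setminus\B_0$, we have $\hat x_a=0$ and $x_a\leq\eta$. Also, $\ip{g-\hat g,c^*}=\ip{g,r}$ and $\ip{g-\hat g,\partial_tc^*}=\ip{g,\partial_tr}$ are both $O(\eta)$. Therefore, a.e. in $I$,
\begin{align}
\ip{g-\hat g,\partial_tY}&=\sum_{a\in\B_0}\mu_a\,\partial_tZ_a\,\partial_t\partial_\tau Z_a+O(\tau\eta),\label{mom}\\
\ip{g-\hat g,Y}&=\sum_{a\in\B_0}\mu_aZ_a\,\partial_t\partial_\tau Z_a+O(\tau\eta).\label{vir}
\end{align}

First, we bound $\partial_tZ$. Fix $\bar g\in\PP$, independent of $t$, and put $\bar h=h(\bar\xi,\xi)$. The state that equals $\bar g$ on $I$ and $g^\infty$ elsewhere is a UE by Lemma \ref{ueset}. So $\int_I\bar h\,dt\leq C$ for all $\tau$, by Theorem \ref{lyap}. Using $\sum_k\xi_k\partial_t\log\xi_k=0$ and \eqref{logit}, we find
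\[
\partial_t\bar h=\ip{\xi-\bar\xi,\partial_t\log\xi}=\ip{\xi-\bar\xi,\partial_t\log\xi^0}-\ip{g-\bar g,\partial_tY}.
\]
The first term on the right is bounded. With \eqref{mom}, this gives
\[
\partial_\tau\sum_{a\in\B_0}\frac{\mu_a}2(\partial_tZ_a)^2=-\partial_t\bar h+O(1+\tau\eta).
\]
Multiply by $\chi$, integrate over $I\times[0,S]$, and move $\partial_t$ from $\bar h$ to $\chi$. By \eqref{integrable}, we obtain $\int\chi(\partial_tZ_a)^2dt\leq CS$ at $\tau=S$, for $a\in\B_0$. The Cauchy--Schwarz inequality and \eqref{integrable} also give $\|Z_a\|_2^2\leq C\tau$. Hence
\begin{equation}\label{h1}
\|\partial_t(\chi Z_a)\|_2\leq C\sqrt\tau,\qquad a\in\B_0 .
\end{equation}

Second, take $\hat g=g^\infty(t)$ in \eqref{vir}, multiply by $\chi$, and integrate by parts in $t$. Since $\partial_\tau Z=w-w^*$, \eqref{h1} yields
\[
\Big|\int\chi\ip{g^\infty-g,Y}\,dt\Big|\leq C\sqrt\tau\,\|w-w^*\|_2+C\tau\int\chi\eta\,dt .
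\]
The function $1/\tau$ is not integrable at infinity. So \eqref{integrable} provides $\tau_n\to\infty$ along which the right-hand side tends to zero.

Third, every weak limit point of $g(\tau_n)$ is a UE by Theorem \ref{main}. Weak lower semicontinuity and the definition of $g^\infty$ give
\[
\liminf_n\int\chi\,h(\xi(\tau_n),\xi^0)\,dt\geq\int\chi\,h(\xi^\infty,\xi^0)\,dt .
\]
By \eqref{gibbs} with $\hat g=g^\infty$, the nonnegative integral in \eqref{goal} thus tends to zero along $\tau_n$. This integral equals $-\int\chi'(t)H_t(\tau)\,dt$, where $H_t$ is taken relative to $g^\infty$. Each $H_t$ is bounded and monotone in $\tau$, so the integral has a limit as $\tau\to\infty$. That limit is zero. \eop

\section{Dynamic traffic assignment with exact point-queue loading}
In a {\em point-queue network}, each link has a constant running time. A vehicle joins the FIFO queue of a bottleneck when it actually arrives there, and a bottleneck with a queue discharges at its constant capacity. The travel time $c_k(t)$ is the one experienced by a vehicle that departs at time $t$.

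\subsection{Networks with one bottleneck per route}
Suppose that every route has at most one bottleneck. Let $b_k$ be the total running time of route $k$. If the route has a bottleneck, denote it by $a(k)$, and let the {\em access time} $\alpha_k$ be the running time from the origin to $a(k)$. The loading is
\begin{equation}\label{lag}
x_a(s)=\sum_{k:\,a(k)=a}g_k(s-\alpha_k),\qquad c_k(t)=b_k+w_{a(k)}(t+\alpha_k),
\end{equation}
with $w_a$ as in \eqref{load} and $g=0$ outside $[0,T]$. A route without a bottleneck has $c_k=b_k$. Remark 3 of Section 2.1 applies to this loading as well.

\begin{definition}[Synchronization]
The access times are {\em synchronized} if there are numbers $\beta_a$ and $\gamma_i$ such that $\alpha_k=\beta_{a(k)}-\gamma_i$ for every route $k\in\K_i$ that has a bottleneck.
\end{definition}
Consider the bipartite multigraph that joins pair $i$ to $a(k)$ for each such route. Synchronization means that the alternating sum of the access times vanishes on every cycle. It holds if this graph is a forest, as for parallel routes. It also holds if all routes through a given bottleneck have the same access time.

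\begin{theorem}\label{iff}
Consider a point-queue network with at most one bottleneck per route.
\begin{enumerate}
\item[(i)] An equilibrium of \eqref{fifo} is stable if and only if it is a UE.
\item[(ii)] If the access times are synchronized, Theorems \ref{main} and \ref{strong}(b) hold, after a shift of the clock of each O-D pair and each bottleneck.
\item[(iii)] Otherwise, one can close some routes and choose capacities, running times after the bottlenecks, and piecewise constant demands so that the following holds. Arbitrarily close to a UE there are regular initial states whose solutions are periodic in $\tau$, with $\|J\|_2$ equal to a positive constant.
\end{enumerate}
Thus cumulative flows approach the set of UE from every positive initial state, for all such choices, if and only if the access times are synchronized.
\end{theorem}
{\em Proof.} (i) By \eqref{lag} and \eqref{queue}, as in \eqref{mono},
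\[
\int\ip{g-g^*,c-c^*}\,dt=\sum_{a\in\B}\int(x_a-x_a^*)(w_a-w_a^*)\,ds\geq0 .
\]
By \eqref{dh}, $H(g^*,g)$ is nonincreasing when $g^*$ is a UE. PUE are unstable by Theorem \ref{pue}.

(ii) Measure the departures of pair $i$ by $t-\gamma_i$ and the arrivals at bottleneck $a$ by $s-\beta_a$. Enlarge the horizon to contain all shifted intervals, and represent $b_k$ by a link used only by route $k$. Then \eqref{lag} becomes \eqref{load} with constant running times.

(iii) The multigraph has a simple cycle with a nonzero alternating sum. So there are distinct bottlenecks $a_1,\dots,a_m$ and distinct pairs $1,\dots,m$, with $m\geq1$ and indices modulo $m$, such that pair $j$ has a route $k_j$ through $a_j$ and another route $k_j'$ through $a_{j+1}$, and
\[
\theta=\frac1m\sum_{j=1}^m(\alpha_{k_j}-\alpha_{k_j'})>0 .
\]
Close the other routes of these pairs, and give all other pairs zero demand. Set the capacities to 1, and choose the running times so that $b_{k_j'}=b_{k_j}+\theta$. Let pair $j$ have demand 4 on $[s_j,s_j+\theta]$ and zero elsewhere, where
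\[
s_{j+1}+\alpha_{k_{j+1}}=s_j+\alpha_{k_j'}+\theta .
\]
These equations are consistent around the cycle by the definition of $\theta$. Each bottleneck then receives the vehicles of a primed route for a time $\theta$, followed immediately by those of an unprimed route.

For each pair, measure $t\in[0,\theta]$ from $s_j$. We look for a solution with $g_{k_j'}=2+2\sigma$ and $g_{k_j}=2-2\sigma$ for all $j$, where $\sigma=\tanh u$ and $|\sigma|<1/2$. The inflows then exceed capacity, and
\[
c_{k_j'}=b_{k_j'}+t+2\int_0^t\sigma,\qquad c_{k_j}=b_{k_j}+\theta+t+2\int_0^\theta\sigma-2\int_0^t\sigma .
\]
In particular, $\sigma=0$ is a UE. The system \eqref{fifo} becomes
\begin{equation}\label{ring}
\partial_\tau u=-2(c_{k_j'}-c_{k_j}),\qquad c_{k_j'}-c_{k_j}=4\int_0^t\tanh u-2\int_0^\theta\tanh u .
\end{equation}
Let $U$ be a nonzero solution of $U''=-\tanh U$ with small amplitude. It is periodic, and $U(y+p)=-U(y)$ for its half-period $p$. Put $u=U(y)$ with $y=pt/\theta+\omega\tau$. Then
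\[
\int_0^t\tanh u=\frac\theta p\big(U'(\omega\tau)-U'(y)\big),\qquad\int_0^\theta\tanh u=\frac{2\theta}pU'(\omega\tau),
\]
so that $c_{k_j'}-c_{k_j}=-(4\theta/p)U'(y)$. Hence \eqref{ring} holds for $\omega=8\theta/p$. On both routes, $|J|=(16\theta/p)(1-\tanh^2U(y))|U'(y)|$. This function has period $p$ in $y$, so $\|J\|_2$ is a positive constant.

For the last statement, note that closing routes preserves synchronization. Also, travel times depend continuously on the cumulative flows in the supremum norm, so the set of UE is closed in that norm. A periodic solution that contains no UE cannot approach it. \eop

\medskip
The cycle in (iii) turns the queues into a zero-sum interaction, since the linear operator in \eqref{ring} is antisymmetric. In this respect the FIFO system differs from pairwise swapping, which needs no synchronization to converge \citep{mounce06}.

Part (ii) covers the example of \citet[Section 4.3]{jin}, with two parallel routes of capacity 1, running times 1 and 2, and demand 5 on $[0,1]$. At its UE, only route 1 is active for $0<t<1/4$, and it has a queue. For $t>1/4$ both routes have queues. Almost every time is thus saturated, and the flow-rates converge in $L^1$ to the UE from every regular initial state.

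\subsection{An example with two bottlenecks on a route}
We now show that Theorem \ref{iff}(i) and (ii) fail when a route may have two bottlenecks. Take bottlenecks $a_1$, $a_2$, and $a_3$ with capacities 1, 1, and 2. One O-D pair has demand 2 on $[0,1]$ and two routes. Route 1 passes $a_2$ and then $a_3$. Route 2 passes $a_1$, then $a_2$, and then a link with running time 2. All other running times are zero, so the running time from an origin to any bottleneck is zero.

The remaining O-D pairs have one route each. During $[-1,0]$, three of them send flow-rates 3, 6, and 20 through $a_1$, $a_2$, and $a_3$, respectively. These vehicles keep the three bottlenecks busy until times 2, 5, and 9. A fourth pair sends flow-rate 1 through $a_2$ and then $a_3$ during $[0,1]$.

Write $g_1=1+\sigma$, $g_2=1-\sigma$, and $F(t)=\int_0^t\sigma$, where $|\sigma|\leq1$. A vehicle that departs on route 1 at time $t$ leaves $a_2$ at $5+t+f_1(t)\leq8$. It therefore leaves $a_3$ at $9+(t+f_1(t))/2$. A vehicle on route 2 leaves $a_1$ at $2+f_2(t)\in[2,4]$, after all other traffic has joined the queue at $a_2$. It therefore leaves $a_2$ at $6+f_1(1)+f_2(t)$. For every state, then,
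\begin{equation}\label{gap}
c_1=9+\tfrac12F(t),\qquad c_2=9+F(1)-F(t),\qquad d:=c_1-c_2=\tfrac32F(t)-F(1).
\end{equation}

\begin{theorem}\label{repel}
In this network, $g_1=g_2=1$ is the only UE, and it is unstable. For every other regular initial state,
\[
\liminf_{\tau\to\infty}\|c_1-c_2\|_2>0,\qquad\liminf_{\tau\to\infty}\frac{H(g^*,g(\tau))}\tau>0 .
\]
In particular, the cumulative flows stay away from the UE.
\end{theorem}
{\em Proof.} At a UE, $\sigma d\leq0$ a.e. Since $\partial_td=\frac32\sigma$, the function $d^2$ is nonincreasing, and $d$ cannot change sign. But $d(0)=-F(1)$ and $d(1)=F(1)/2$. Hence $F(1)=0$, $d=0$, and $\sigma=0$.

With $\sigma=\tanh u$, the system \eqref{fifo} reads
\[
\partial_\tau u=-d=\Lambda\tanh u,\qquad\Lambda\psi(t)=\int_0^1\psi-\frac32\int_0^t\psi .
\]
The operator $\Lambda$ is compact on $C[0,1]$. Its nonzero eigenvalues are $\nu=-3/(2\zeta)$ with $e^\zeta=-1/2$, and the eigenfunctions are $e^{\zeta t}$. The largest real part, $\kappa>0$, is attained at $\zeta=-\log2+\mathrm{i}\pi$, and so $\|e^{\tau\Lambda}\|\leq Ce^{2\kappa\tau}$. For this $\zeta$, start from $u^0=\epsilon\,\mathrm{Re}\,e^{\zeta t}$. The linearized solution $u_L=\epsilon\,\mathrm{Re}\,e^{\nu\tau+\zeta t}$ has $\|u_L\|_\infty\leq\epsilon e^{\kappa\tau}$ and $\|u_L\|_1\geq\epsilon e^{\kappa\tau}/\pi$. As long as $\|u\|_\infty\leq2\epsilon e^{\kappa\tau}$, Duhamel's formula and $|u-\tanh u|\leq|u|^3$ give $\|u-u_L\|_\infty\leq C(\epsilon e^{\kappa\tau})^3$. By continuity, both bounds persist until $\epsilon e^{\kappa\tau}$ reaches a small $\delta$ independent of $\epsilon$. At that moment $\|\sigma\|_1\geq\delta/4$. Since $H(g^*,g^0)=\int\log\cosh u^0\,dt=O(\epsilon^2)$, the UE is unstable.

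Now let $u^0$ be any bounded, piecewise Lipschitz function that is not zero a.e. Put $Z=u-u^0$, $V(u)=\frac32\log\cosh u$, $y=2-t$, and $\phi=Z/y$. With subscripts for derivatives, \eqref{gap} gives
\begin{equation}\label{wave}
Z_\tau=-d,\qquad Z_{t\tau}=-V'(u),\qquad Z(0,\tau)=-2Z(1,\tau),\qquad\phi(0,\tau)=-\phi(1,\tau).
\end{equation}
Define the following functions of $\tau$:
\[
E=\int_0^1\frac{V(u)}{y^2}\,dt,\qquad P=\int_0^1\frac{Z_t^2}y\,dt,\qquad N=\int_0^1\frac{ZV'(u)}{y^2}\,dt .
\]
We derive three relations among them. First, $E'=-\int y^{-2}Z_{t\tau}Z_\tau\,dt$. When we integrate by parts, the boundary terms cancel by \eqref{wave}, and
\begin{equation}\label{E}
E'=\int_0^1\frac{d^2}{y^3}\,dt .
\end{equation}
Second, $P'=-2\int y^{-1}V'(u)Z_t\,dt$. On each piece on which $u^0$ is Lipschitz, $V'(u)Z_t=\partial_tV(u)+O(1)$. The jumps of $u$ do not depend on $\tau$, and $V$ is Lipschitz. Integrating by parts on each piece, we get $P'=2E+V(u(0,\tau))-2V(u(1,\tau))+O(1)$. Since $V(u)-\frac32|Z|$ is bounded, \eqref{wave} gives
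\begin{equation}\label{P}
P'\leq2E+C .
\end{equation}
Third, $N=-\int(\phi/y)Z_{t\tau}\,dt=\int(\phi/y)_tZ_\tau\,dt$, because the boundary term $\phi\phi_\tau$ has the same value at both ends. Moreover,
\[
y^3\big((\phi/y)_t\big)^2=y\phi_t^2+2\phi\phi_t+\frac{\phi^2}y,\qquad\frac{Z_t^2}y=y\phi_t^2-2\phi\phi_t+\frac{\phi^2}y,
\]
and $\int\phi\phi_t\,dt=0$ by \eqref{wave}. The Cauchy--Schwarz inequality and $uV'(u)\geq V(u)$ now give
\begin{equation}\label{N}
N^2\leq PE',\qquad N\geq E-R,\qquad R=\int_0^1\frac{u^0V'(u)}{y^2}\,dt,
\end{equation}
where $R$ is bounded.

The function $E$ is nondecreasing, and $E(0)>0$. Suppose that it is bounded. Then $\|d\|_2^2$ is integrable in $\tau$ by \eqref{E}. As $d$ is Lipschitz in both variables, $d\to0$ uniformly. So the bounded functions $V'(u)=d_t$ tend weakly to zero, and $R\to0$. For large $\tau$ we then have $N\geq E(0)/2$, while $P\leq C\tau$ by \eqref{P}. Hence $E'\geq1/(C\tau)$ by \eqref{N}, which contradicts boundedness. Thus $E\to\infty$.

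Choose $K>0$ such that $|R|\leq K$ and $P'\leq2(E+K)$. Once $E\geq2K$, we have $(E-K)^2\leq PE'$, and therefore
\[
(\log P)'\leq\frac{2(E+K)E'}{(E-K)^2}=\Big(2\log(E-K)-\frac{4K}{E-K}\Big)'.
\]
It follows that $P\leq C(E-K)^2$, and so $E'\geq1/C$ for all large $\tau$. The two inequalities of the theorem follow from $\|d\|_2^2\geq E'$ and $H\geq\frac23E$. Finally, $\|d\|_2\leq\frac52\|F\|_\infty$. \eop

\medskip
{\bf Remark}. The instability does not depend on restricting the route set. Take two copies $j$ and $j'$ of the example, and let route 2 of each copy use its own $a_1$ and the $a_2$ of the other copy. In the resulting graph, the stated routes are the only paths of their O-D pairs. The travel time differences are $d_j=\frac32F_j(t)-F_{j'}(1)$. At a UE, each $|d_j|$ is nonincreasing and $d_j$ does not change sign, so $\frac32|F_j(1)|\leq|F_{j'}(1)|$ for both copies. The UE is therefore again unique. It is unstable, and the remaining conclusions of Theorem \ref{repel} hold for initial states that are equal in the two copies.

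\section{Discussions}
In this study, we extended the stability theorem of \citet{jin} from static networks to time-dependent networks with queues. Under simultaneous loading, relative entropy replaces the BMW function as a Lyapunov function. The stable equilibria are then exactly the UE, and the set of UE attracts the cumulative flows from all positive initial states. For exact point-queue loading with at most one bottleneck per route, we found the precise condition on access times under which this attraction holds for all data. We also established both of Jin's expectations about dynamic TAP. PUE are unstable for bounded, continuous loadings, and a UE can be unstable, even when it is unique.

These results bear on the use of the FIFO system for computing dynamic UE. In the networks of Theorem \ref{iff}(ii), the norm of the FIFO violation tends to zero from every positive initial state. In the examples of Section 4 the failure to converge belongs to the differential equation itself, so a more accurate integration scheme does not remove it.

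Several questions remain open. We treated inelastic demand and a continuous decision variable, so our theorems do not cover the variable-demand system or Euler's method. Convergence of flow-rates is proved only in the two cases of Theorem \ref{strong}. In particular, with constant running times we have not proved it in periods when an active route has a bottleneck without a queue. There, Theorem \ref{main} gives convergence of travel times and attraction of cumulative flows, but it does not select one UE when there are several. It would also be interesting to identify the networks with several bottlenecks per route in which the FIFO system still converges under exact loading.

\end{document}
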